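# An Elementary Proof of Duality for the Risk of Income Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pflug and Ruszczyński measure the risk of an income stream by means of a stochastic dynamic linear program. Their main theorem states that, for integrable adapted incomes and suitably ordered cost coefficients, this program and its dual have the same finite value.

A short proof is given under the same assumptions. An optimal multiplier is constructed by bisection, and the duality gap is bounded by the tails of the incomes. The only tools are the basic rules of conditional expectation and dominated convergence. The Kuhn–Tucker conditions follow at once.

## 1 Motivation

In the model of Pflug and Ruszczyński [6], a decision maker commits to each consumption one period before the corresponding income is known. The utility of an income stream is the optimal value of the resulting planning problem. The analysis of this utility, and of the associated risk measure, rests on a duality theorem [6, Theorem 2] and the accompanying optimality conditions [6, Theorem 1].

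The proof in [6] invokes a Lagrange multiplier theorem in infinite dimensions and Alaoglu's theorem. One may instead use general convex duality (see [7], and [2] for polyhedral risk measures). The multiplier then comes from a separation theorem and the identification of the dual space of $L^1$.

Another route is to reduce the utility to a weighted sum of means and expected conditional CV@R terms (cf. [6, Lemma 1] for one period, and Pflug and Römisch [5] for multiperiod functionals of this kind). One then needs the dual representation of CV@R given a σ-algebra, including the limiting level $0$. Conditional quantiles and CV@R are usually developed from regular conditional distributions (see, e.g., [1]). For the unconditional representation, Herdegen and Munari [4] give an elementary proof, which treats discrete, bounded and integrable variables in turn.

The purpose of this note is to prove the multiperiod theorem without any of these results. We halve an interval to obtain the multiplier, write down an identity for the duality gap, and truncate. The same argument covers all filtrations, all integrable incomes and all admissible coefficients, with no distinction of cases.

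No novelty is claimed for working one period at a time, or for the form of the multiplier. It is a randomized Neyman–Pearson test at a conditional quantile, as in the treatment of CV@R by Föllmer and Schied [3]. The simplification comes from two points. First, bisection produces the quantile and the test together, so conditional distributions never appear. Second, the quantile need not be integrable or even finite, because no primal solution is required. This also repairs a step in [6]: the proof there ends by exhibiting a primal solution, which need not exist (Example 2).

Section 2 constructs the multiplier for one period, and section 3 completes the proof. Section 4 derives consequences, and section 5 contains examples.

## 2 The one-period case

All random variables are defined on a probability space $(\Omega,\mathcal F,\mathbb P)$, and relations between them hold almost surely. We write $[x]^+=\max(x,0)$ and $[x]^-=\max(-x,0)$.

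Suppose that an amount $b$ is committed against an income $I$, on the basis of the information $\mathcal G$. A unit of consumption is worth $c$, a unit of shortfall costs $q$, and a unit of surplus is worth $d$. We look for a random price of income which equals $q$ in a shortfall, $d$ in a surplus, and $c$ on conditional average.

**Lemma 1** *Let $\mathcal G\subseteq\mathcal H\subseteq\mathcal F$ be σ-algebras, let $I$ be a real $\mathcal H$-measurable random variable, and let $d\le c\le q$ be constants. There exist a $\mathcal G$-measurable $b$ with values in $[-\infty,+\infty]$ and an $\mathcal H$-measurable $\lambda$ with values in $[d,q]$ such that*

$$
\mathbb E(\lambda|\mathcal G)=c,\qquad \lambda=q\ \text{ on }\{I<b\},\qquad \lambda=d\ \text{ on }\{I>b\}.
$$

**Proof.** Only the order of $I$ and $b$ matters. Applying an increasing homeomorphism of $[-\infty,+\infty]$ onto $[0,1]$, we may assume that $0<I<1$ and look for $b$ in $[0,1]$.

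For a random variable $y$, let $p(y)$ equal $q$ on $\{I<y\}$ and $d$ elsewhere. We construct nested intervals $[u_n,v_n]$ of length $2^{-n}$, with $\mathcal G$-measurable endpoints, such that

$$
\mathbb E(p(u_n)|\mathcal G)\le c\le \mathbb E(p(v_n)|\mathcal G). \tag{1}
$$

For $[u_0,v_0]=[0,1]$ this reads $d\le c\le q$. Given $[u_n,v_n]$ with midpoint $m$, keep the right half on the event $\{\mathbb E(p(m)|\mathcal G)\le c\}$ and the left half elsewhere. This event belongs to $\mathcal G$, so its indicator can be taken out of conditional expectations, and (1) is preserved.

The intervals shrink to a $\mathcal G$-measurable point $b$. The monotone sequences $p(u_n)$ and $p(v_n)$ have limits $p_-$ and $p_+$. Both limits equal $q$ on $\{I<b\}$ and $d$ on $\{I>b\}$. By (1) and dominated convergence, the variables $c_\pm=\mathbb E(p_\pm|\mathcal G)$ satisfy $c_-\le c\le c_+$. Put

$$
\lambda=(1-\theta)p_-+\theta p_+,\qquad \theta=\frac{c-c_-}{c_+-c_-},
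$$

with $0/0=0$. Since $\theta$ is $\mathcal G$-measurable and lies in $[0,1]$, this $\lambda$ has the required properties. □

## 3 Duality for multiperiod income streams

We recall the model of [6]. Let $\{\emptyset,\Omega\}=\mathcal F_0\subseteq\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ be a filtration, and write $\mathbb E_t$ for $\mathbb E(\cdot|\mathcal F_t)$. The incomes are $I_t\in L^1(\mathcal F_t)$. The values $c_t$ of consumption, the shortfall costs $q_t$ and the value $d\ge0$ of the final surplus are constants. With the convention $c_{T+1}=d$, the assumptions of [6] on them read

$$
c_{t+1}\le c_t\le q_t,\qquad t=1,\dots,T. \tag{2}
$$

A *plan* consists of commitments $a_t\in L^1(\mathcal F_{t-1})$, shortfalls $M_t\in L^1(\mathcal F_t)$ and surpluses $K_t\in L^1(\mathcal F_t)$ such that, with $K_0=0$,

$$
K_t=K_{t-1}+I_t-a_t+M_t,\qquad K_t\ge0,\quad M_t\ge0,\qquad t=1,\dots,T. \tag{3}
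$$

The primal problem is to maximize

$$
V(a,M,K)=\mathbb E\Big[\sum_{t=1}^T(c_ta_t-q_tM_t)+dK_T\Big]
$$

over all plans. The supremum is the utility $\mathcal U(I)$.

The dual problem is to minimize $D(\lambda)=\mathbb E\sum_{t=1}^T\lambda_tI_t$ over the set $\Lambda$ of adapted processes satisfying

$$
\mathbb E_{t-1}\lambda_t=c_t,\qquad c_{t+1}\le\lambda_t\le q_t,\qquad t=1,\dots,T. \tag{4}
$$

These are the constraints (21)–(24) of [6]. For $t<T$ the lower bound is written there as $\mathbb E_t\lambda_{t+1}$, which equals $c_{t+1}$.

**Lemma 2** *For every plan and every $\lambda\in\Lambda$,*

$$
D(\lambda)-V(a,M,K)=\mathbb E\sum_{t=1}^T\Big[(\lambda_t-c_{t+1})K_t+(q_t-\lambda_t)M_t\Big]\ \ge\ 0. \tag{5}
$$

**Proof.** By (3), $I_t=(a_t-K_{t-1})+K_t-M_t$, and the term in parentheses is $\mathcal F_{t-1}$-measurable. Hence

$$
\mathbb E(\lambda_tI_t)=\mathbb E\big[c_t(a_t-K_{t-1})+\lambda_tK_t-\lambda_tM_t\big].
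$$

Sum over $t$, subtract $V$, and use $\sum_t c_tK_{t-1}+dK_T=\sum_t c_{t+1}K_t$. Each product in (5) is nonnegative by (3) and (4). □

We can now prove the duality theorem, [6, Theorem 2].

**Theorem 1** *If (2) holds and the incomes are adapted and integrable, then the primal and dual values are finite and equal, and the dual value is attained:*

$$
\mathcal U(I)=\min_{\lambda\in\Lambda}\ \mathbb E\sum_{t=1}^T\lambda_tI_t. \tag{6}
$$

**Proof.** For each $t$, apply Lemma 1 to $I_t$, the σ-algebras $\mathcal F_{t-1}\subseteq\mathcal F_t$ and the constants $c_{t+1}\le c_t\le q_t$. This gives thresholds $b_t$ and a process $\hat\lambda\in\Lambda$. For $n\ge1$ let $b_t^n=\max(-n,\min(b_t,n))$, and put

$$
K_t=[I_t-b_t^n]^+,\qquad M_t=[I_t-b_t^n]^-,\qquad a_t=K_{t-1}+b_t^n. \tag{7}
$$

This is a plan, since $b_t^n$ is bounded and $\mathcal F_{t-1}$-measurable.

Where $\hat\lambda_t>c_{t+1}$ we have $b_t\ge I_t$, so $b_t^n\ge\min(I_t,n)$ and $K_t\le[I_t-n]^+$. Where $\hat\lambda_t<q_t$ we have $b_t\le I_t$, so $b_t^n\le\max(I_t,-n)$ and $M_t\le[-I_t-n]^+$. Therefore (5) gives

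$$
D(\hat\lambda)-V(a,M,K)\le\sum_{t=1}^T(q_t-c_{t+1})\,\mathbb E\big([\,|I_t|-n\,]^+\big).
$$

The right side tends to $0$ as $n\to\infty$, so $D(\hat\lambda)\le\mathcal U(I)$. By Lemma 2, $\mathcal U(I)\le D(\lambda)$ for every $\lambda\in\Lambda$. Thus both optimal values equal the finite number $D(\hat\lambda)$. □

In the plans (7), $K_t$ and $M_t$ are the positive and negative parts of $K_{t-1}+I_t-a_t$. Hence the value is unchanged if this form is imposed on all plans, as in the first definition of the utility in [6].

The Kuhn–Tucker conditions, [6, Theorem 1], are now immediate.

**Theorem 2** *Under the assumptions of Theorem 1, a plan is optimal if and only if there is $\lambda\in\Lambda$ such that*

$$
(\lambda_t-c_{t+1})K_t=0,\qquad (q_t-\lambda_t)M_t=0,\qquad t=1,\dots,T. \tag{8}
$$

**Proof.** By (6), a plan is optimal exactly when its value equals $D(\lambda)$ for some $\lambda\in\Lambda$. This means that all the nonnegative products in (5) vanish. □

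## 4 Properties of the risk measure and of optimal plans

The proof of the main results is complete. In this section we keep the assumptions of Theorem 1 and draw some consequences.

The risk of a stream is defined in [6] as $\mathcal R(I)=\mathcal U(\mathbb EI_1,\dots,\mathbb EI_T)-\mathcal U(I)$. If each $I_t$ is $\mathcal F_{t-1}$-measurable, then $D$ has the constant value $\sum_t c_t\mathbb EI_t$ on $\Lambda$. This applies in particular to the stream of means, so (6) yields

$$
\mathcal R(I)=\max_{\lambda\in\Lambda}\ \mathbb E\sum_{t=1}^T(c_t-\lambda_t)I_t. \tag{9}
$$

The basic properties of $\mathcal R$ follow by the arguments of [6, section 4].

**Corollary 1** *The functional $\mathcal R$ is finite, nonnegative and convex, and it vanishes on predictable streams. If $\mathcal B_t$ are σ-algebras with $\mathcal F_{t-1}\subseteq\mathcal B_t\subseteq\mathcal F_t$, then*

$$
\mathcal R\big(\mathbb E(I_1|\mathcal B_1),\dots,\mathbb E(I_T|\mathcal B_T)\big)\le\mathcal R(I).
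$$

**Proof.** By (9), $\mathcal R$ is a maximum of linear functionals which vanish on predictable streams. The choice $\lambda=c$ gives the zero functional. This proves the first sentence. If $\lambda\in\Lambda$, then $\bar\lambda_t=\mathbb E(\lambda_t|\mathcal B_t)$ also satisfies (4), and

$$
\mathbb E\big[(c_t-\lambda_t)\mathbb E(I_t|\mathcal B_t)\big]=\mathbb E\big[(c_t-\bar\lambda_t)I_t\big].
$$

Summing over $t$ and maximizing over $\lambda$ proves the inequality. □

The inclusion $\mathcal F_{t-1}\subseteq\mathcal B_t$ is used in the proof of [6, Theorem 4], although the statement there asks for $\mathcal B_{t-1}\subseteq\mathcal B_t$. Example 3 shows that the latter condition is not enough.

The construction also gives an optimal plan under an additional assumption.

**Corollary 2** *Suppose that, for each $t$, either $I_t$ is bounded or $c_{t+1}<c_t<q_t$. Then an optimal plan exists.*

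**Proof.** If $I_t$ is bounded, the variables $K_t,M_t$ of (7) satisfy (8) with $\hat\lambda_t$ once $n\ge\|I_t\|_\infty$. For the other periods, Lemma 1 gives, with $0\cdot\infty=0$,

$$
(q_t-\hat\lambda_t)[b_t]^++(\hat\lambda_t-c_{t+1})[b_t]^-\le(q_t-c_{t+1})|I_t|.
$$

Conditioning on $\mathcal F_{t-1}$ shows that $(q_t-c_t)[b_t]^++(c_t-c_{t+1})[b_t]^-$ is integrable, and hence so is $b_t$. In these periods we may therefore use $b_t$ in place of $b_t^n$ in (7). The resulting plan satisfies (8) with $\hat\lambda$. □

## 5 Examples

**Example 1** Consider Artzner's example, discussed in [6]. After three throws of a fair coin, one unit is paid if heads are in the majority (situation 1), or if the last throw is heads (situation 2). Take $c_3=0.95^2$, $q_3=1.2\,c_3$ and $d=0.93^2$.

Where the first two throws determine the payment, the conclusion of Lemma 1 holds with $b_3=I_3$ and $\hat\lambda_3=c_3$. Elsewhere it holds with $b_3=0$, and with $\hat\lambda_3$ equal to $d$ on heads and $2c_3-d$ on tails. The two utilities are therefore

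$$
\frac{c_3+d}{4}=0.44185\qquad\text{and}\qquad \frac d2=0.43245,
$$

in agreement with the values computed by linear programming in [6].

**Example 2** Condition (2) alone does not guarantee an optimal plan. Let $T=1$ and $d=c_1<q_1$, and let $I_1$ be standard normal. The only element of $\Lambda$ is $\lambda_1=c_1$. In every plan $a_1$ is a constant and $M_1\ge[a_1-I_1]^+$. By (5) and (6),

$$
\mathcal U(I)-V(a,M,K)=(q_1-c_1)\,\mathbb EM_1>0.
$$

Here Lemma 1 gives $b_1=-\infty$, and (7) is the maximizing sequence $a_1=-n$.

**Example 3** Let $T=2$ and $d<c_2<q_2$. Let $\xi,\eta$ be independent fair signs, with $\mathcal F_1=\sigma(\xi)$ and $\mathcal F_2=\sigma(\xi,\eta)$. The stream $(0,\xi)$ is predictable, so its risk is $0$.

Let $\mathcal B_1$ be trivial and let $\mathcal B_2$ be generated by $A=\{\xi=\eta=1\}$. Then $\mathbb E(\xi|\mathcal B_2)=(4\cdot\mathbf 1_A-1)/3$. For small $\varepsilon>0$ the process $(c_1,\,c_2-\varepsilon\eta)$ belongs to $\Lambda$. By (9), the conditioned stream has risk at least $\varepsilon/3>0$.

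## References

[1] T. R. Bielecki, I. Cialenco and H. Liu, Time consistency of dynamic risk measures and dynamic performance measures generated by distortion functions, arXiv:2309.02570 (2023).

[2] A. Eichhorn and W. Römisch, Polyhedral risk measures in stochastic programming, *SIAM Journal on Optimization* 16 (2005), 69–95.

[3] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, de Gruyter, 2002.

[4] M. Herdegen and C. Munari, An elementary proof of the dual representation of Expected Shortfall, *Mathematics and Financial Economics* (2023), doi:10.1007/s11579-023-00346-8; arXiv:2306.14506.

[5] G. Ch. Pflug and W. Römisch, *Modeling, Measuring and Managing Risk*, World Scientific, 2007.

[6] G. Ch. Pflug and A. Ruszczyński, A risk measure for income streams, manuscript. Theorem and equation numbers refer to this version. See also: Measuring risk for income streams, *Computational Optimization and Applications* 32 (2005), 161–178.

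[7] R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, 1974.
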